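# Finite versus Affine Adaptability: A Sharp Logarithmic Bound for Fixed Continuous Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare two ways of adding adaptability to a robust optimization problem: preparing $k\ge2$ contingency plans, and responding affinely to the data. We assume a compact convex uncertainty set, continuous adjustable variables, and constraints that are jointly convex in the uncertainty and these variables. Linear optimization with right hand side uncertainty is the main case. We show that any cost that $k$ plans achieve on the uncertainty set is achieved by one affine policy on some copy of that set shrunk by a factor $O(\log k)$. The factor depends only on $k$, and its order is optimal. For linear problems with an origin-symmetric uncertainty set and a right hand side linear in the uncertainty, it follows that the affine cost is at most $O(\log k)$ times the $k$-adaptable cost. In multistage problems, a nonanticipative policy with at most $k$ decision trajectories can be replaced by a nonanticipative affine policy of rank at most $\log_2k$, with shrinkage $O(\log^{5/2}k)$ for every horizon. With an uncertain recourse matrix, integer adjustable variables, or a nonconvex uncertainty set, shrinkage by a factor $k$ can be necessary.

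## 1 Introduction

Two restricted forms of adaptability are widely used in robust optimization. Under affine adaptability, introduced by Ben-Tal et al. [1], the decision is an affine function of the uncertain data. Under finite adaptability, introduced by Bertsimas and Caramanis [3],[4], the decision-maker prepares $k$ contingency plans and picks one once the data are known. Equivalently, the decision-maker receives $\log_2k$ bits of side information of their own design. With right hand side uncertainty, the best affine policy solves a linear program, while finding the best two plans is already NP-hard [3].

Neither form dominates the other. In an example with an uncertain matrix, Bertsimas and Caramanis show that three plans help substantially where affine adaptability does not help at all. This raises the question of how far finite adaptability can get ahead of its tractable competitor. The regions served by the plans may overlap, have any number of facets, and lie in any dimension, so it is not clear how well one affine map can imitate them.

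We determine the order of this advantage for convex uncertainty sets and fixed continuous recourse. At equal cost, $k$ plans can protect against an uncertainty set at most $O(\log k)$ times as large as the largest copy of it that one affine policy can protect against. This order is attained. A large advantage over affine adaptability therefore requires exponentially many plans, on every instance in this class.

**Contributions and Paper Outline**

Section 2 sets up the model and states the main theorem. Earlier work on finite adaptability treats algorithms [9],[17], convergence as $k\to\infty$ [10], and guarantees in terms of the dimension or symmetry of the uncertainty set [6],[12]. Affine policies have mostly been compared with full adaptability, where the gap can grow polynomially with the size of the problem [5],[13]. The closest result in this literature is due to El Housni and Goyal [8], who construct instances on which polynomially many plans do little better than one. To our knowledge, ours is the first logarithmic comparison of finite and affine adaptability that holds for all instances with fixed continuous recourse.

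Section 3 reduces the theorem, by duality, to bounding the robust cost of a simple auxiliary problem. Section 4 proves this bound. The closest mathematical antecedent is in approximation theory. Ullrich [18] proved that approximation numbers and entropy numbers satisfy $a_n\le2e(n+1)\varepsilon_n$. In our language, this gives the logarithmic bound when the uncertainty set is the unit ball of a norm and the only constraint is $\|S\xi-x\|\le\varepsilon$. Krieg, Novak and Ullrich [11] treat nonsymmetric convex sets of inputs, again with the error measured in a norm. We use the determinant maximization method of these papers. The new difficulty is that constraints are one-sided. Replacing a region by a symmetric one can lose a factor of the order of the dimension, as it does for a simplex. We avoid this loss by combining a sampling argument (Lemma 3) with a decomposition into an $\ell_1$ part and a Euclidean part (Lemma 6).

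Section 5 treats multistage problems. It requires no independence between stages, and its bound does not depend on the number of stages. We do not know whether its exponent $5/2$ is optimal. Section 6 shows that the two-stage bound has the right order and that its hypotheses are needed. Section 7 derives, for linear problems over polytopes, a linear program that certifies that few plans cannot reach a given cost. Our constants are large and have not been optimized.

## 2 The Setup and the Main Theorem

Let $\mathcal P\subset\mathbb R^d$ be nonempty, compact and convex. Our main case has constraints $Ax\ge b(\xi)$, where $\xi\in\mathcal P$, $x\in\mathbb R^n$, and $b$ is affine. The two values to be compared are

$$\mathrm{Adapt}_k(\mathcal P)\triangleq\left[\begin{array}{ll}\inf:&\max\{c'x_1,\dots,c'x_k\}\\ \text{s.t.}:&\text{for each }\xi\in\mathcal P,\ Ax_j\ge b(\xi)\text{ for some }j\end{array}\right],$$

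$$\mathrm{Affine}(\mathcal P)\triangleq\left[\begin{array}{ll}\inf:&\max_{\xi\in\mathcal P}c'(X\xi+x_0)\\ \text{s.t.}:&A(X\xi+x_0)\ge b(\xi),\quad\forall\xi\in\mathcal P\end{array}\right].$$

We use linearity only through convexity. Thus we fix any closed convex set $\mathcal F\subseteq\mathbb R^d\times\mathbb R^n$ of acceptable pairs $(\xi,x)$. For the linear problem with target cost $\zeta$,

$$\mathcal F=\{(\xi,x):Ax\ge b(\xi),\ c'x\le\zeta\}.\tag{2.1}$$

Conic constraints are also allowed. So are first-stage variables, even integer ones with coefficients affine in $\xi$: we hold them at the values that accompany the $k$ plans.

A policy $x(\cdot)$ **serves** a set if $(\xi,x(\xi))\in\mathcal F$ for every $\xi$ in that set. Plans $x_1,\dots,x_k$ serve a set if some policy with these values does. For $0<\theta\le1$, a **$\theta$-copy** of $\mathcal P$ is a set

$$(1-\theta)p+\theta\mathcal P,\qquad p\in\mathcal P.$$

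Every copy lies in $\mathcal P$ and contains copies of all smaller ratios. Throughout, $k\ge2$ and $\ell\triangleq\lceil\log_2k\rceil$.

**Theorem 1** *Let $\mathcal P$ be compact and convex, and let $\mathcal F$ be closed and convex. If $k$ plans serve $\mathcal P$, then an affine policy serves some $\theta$-copy of $\mathcal P$ with*

$$\theta=\frac1{10^5\,\ell}.$$

The proof occupies Sections 3 and 4. The theorem does not prescribe the position of the copy, but for symmetric sets we can center it.

**Corollary 1** *For the linear problem with $\mathcal P=-\mathcal P$ and $\rho=2\cdot10^5\ell$,*

$$\mathrm{Affine}(\mathcal P/\rho)\le\mathrm{Adapt}_k(\mathcal P).$$

*If in addition $b$ is linear, then $\mathrm{Affine}(\mathcal P)\le\rho\,\mathrm{Adapt}_k(\mathcal P)$.*

PROOF. Take $\zeta>\mathrm{Adapt}_k(\mathcal P)$ in (2.1). By Theorem 1, an affine policy serves a set $(1-\theta)p+\theta\mathcal P$. The point $-(1-\theta)p$ lies in $\mathcal P$, so it forms an acceptable pair with one of the plans. Averaging the graph of the policy with this fixed pair gives an affine policy that serves $(\theta/2)\mathcal P$. If $b$ is linear, then $\mathrm{Affine}(s\mathcal P)=s\,\mathrm{Affine}(\mathcal P)$ for all $s>0$. □

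## 3 A Geometric View and a Dual Criterion

Fix plans $x_1,\dots,x_k$ that serve $\mathcal P$, and define

$$\mathcal P_j\triangleq\{\xi\in\mathcal P:(\xi,x_j)\in\mathcal F\},\qquad\mathcal Q\triangleq\mathrm{conv}\bigcup_j\big(\mathcal P_j\times\{x_j\}\big),\qquad\mathcal D\triangleq\mathcal P-\mathcal P.$$

These sets are compact and convex, the regions $\mathcal P_j$ cover $\mathcal P$, and $\mathcal Q\subseteq\mathcal F$. Replacing an unusable plan by a duplicate of another, we may assume that no region is empty.

We will split $\xi$ into two parts, $L\xi$ and $(I-L)\xi$. A fixed mixture of the plans absorbs the first part, and the policy responds only to the second.

### 3.1 Tests

For a nonempty compact set $W\subset\mathbb R^m$, let

$$R(W)\triangleq\sum_{i=1}^m\max_{u\in W}u_i=\min\{\mathbf 1'h:h\ge u,\ \forall u\in W\}.$$

This is the robust cost of the problem used for the hardness proof in [3].

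**Definition 1** *A **test** is an $m\times d$ matrix $G$, for any $m$, such that $\mathbf 1'G=0$ and there are vectors $h^1,\dots,h^k$ with $\mathbf 1'h^j=1$ and $G\xi\le h^j$ for all $\xi\in\mathcal P_j$.*

For $\xi\in\mathcal P_j$, the slack $h^j-G\xi$ is a probability vector. Hence

$$\|G(\xi-\eta)\|_1\le2,\qquad\forall\,\xi,\eta\in\mathcal P_j.\tag{3.2}$$

**Lemma 1** *Let $\mathcal L$ be a nonempty compact convex set of $d\times d$ matrices, and let $\tau>0$. Suppose that for each test $G$ there is an $L\in\mathcal L$ with $R(GL\mathcal P)\le\tau$. Then there are $L\in\mathcal L$ and vectors $q,\bar x$ such that*

$$(L\xi+q,\ \bar x)\in\tau\mathcal Q,\qquad\forall\xi\in\mathcal P.\tag{3.3}$$

PROOF. For $a\in\mathbb R^d$ define

$$f_a(L,\mu,q)=\max_{\xi\in\mathcal P}a'(L\xi+q)-\tau\sum_j\mu_j\max_{\xi\in\mathcal P_j}a'\xi,$$

where $L\in\mathcal L$, $q\in\mathbb R^d$, and $\mu$ is a probability vector. Each $f_a$ is convex and continuous. If $f_a(L,\mu,q)\le0$ for all $a$, then $L\mathcal P+q\subseteq\tau\sum_j\mu_j\mathcal P_j$. This gives (3.3) with $\bar x=\tau\sum_j\mu_jx_j$.

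Fix $a_1,\dots,a_m$ and $\varepsilon>0$, and suppose that the inequalities $f_{a_i}<\varepsilon$ have no common solution. By separation, there is a probability vector $w$ with $\sum_iw_if_{a_i}\ge\varepsilon$ everywhere. Let $G$ have rows $w_ia_i'$. Since $q$ is free, $\mathbf 1'G=0$. Put $s=\max_jR(G\mathcal P_j)\ge0$. Concentrating $\mu$ on a maximizing index gives

$$R(GL\mathcal P)\ge\tau s+\varepsilon,\qquad\forall L\in\mathcal L.$$

But $G/(s+\delta)$ is a test for every $\delta>0$. For $\delta<\varepsilon/\tau$ this contradicts the hypothesis.

Thus any finitely many of the closed sets $\{f_a\le\varepsilon\}$ intersect. Those with $\varepsilon=1$ and $a=\pm e_1,\dots,\pm e_d$ have compact intersection. Therefore all of them have a common point. □

**Lemma 2** *Suppose that (3.3) holds with $\tau>1$, and that $I-L$ is a finite sum*

$$I-L=\sum_l\gamma_l(p_l^+-p_l^-)a_l',$$

*where $\gamma_l\ge0$, $(p_l^\pm,x_l^\pm)\in\mathcal Q$, and $|a_l'v|\le1$ for all $v\in\mathcal D$. Let $\rho=\tau+2\sum_l\gamma_l$. Then some $(1/\rho)$-copy of $\mathcal P$ is served by an affine policy with linear part $X=\sum_l\gamma_l(x_l^+-x_l^-)a_l'$.*

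PROOF. Fix $\xi_0\in\mathcal P$. For $\xi\in\mathcal P$, the point

$$(L\xi+q,\bar x)+\sum_l\gamma_l\Big[\big(1+a_l'(\xi-\xi_0)\big)(p_l^+,x_l^+)+\big(1-a_l'(\xi-\xi_0)\big)(p_l^-,x_l^-)\Big]$$

lies in $\rho\mathcal Q$, because all the coefficients are nonnegative. It equals $(\xi+\tilde q,X\xi+\tilde x)$ for constant vectors $\tilde q,\tilde x$. Dividing by $\rho$ gives an affine policy with linear part $X$ that serves $(\mathcal P+\tilde q)/\rho$. The contraction $\xi\mapsto(\xi+\tilde q)/\rho$ maps $\mathcal P$ into itself, so its fixed point $p$ lies in $\mathcal P$. The set served is therefore $(1-1/\rho)p+\mathcal P/\rho$. □

### 3.2 Bounding the Robust Cost by Sampling

The next lemma handles the one-sidedness of the constraints. If $R(W)$ is large, an average of a few random points of $W$ is unusually high in the coordinates for which those points were chosen. No short list of upper bounds can anticipate these coordinates.

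**Lemma 3** *Let $W\subset\{u\in\mathbb R^m:\mathbf 1'u=0\}$ be nonempty and compact, let $T,N$ be positive integers, and let $\alpha,\beta>0$. For independent samples $U_1,\dots,U_T$ from a finitely supported distribution on $W$, write $Z=\frac1T\sum_t(U_t-\mathbb EU_t)$. Suppose that for every such distribution:*

*(1) $\mathbb E\|Z\|_1\le\alpha$.*

*(2) There is a list of at most $N$ vectors $h$, each with $\mathbf 1'h\le\beta$, such that with probability at least $3/4$ we have $Z\le h$ for some $h$ in the list.*

*Then $R(W)\le8T(2\alpha+\beta)(4N)^{2/T}$.*

PROOF. We may assume that $R=R(W)>0$. Put $\varepsilon=2T(2\alpha+\beta)/R$. We must show that $4\varepsilon\ge(4N)^{-2/T}$, so we may also assume that $\varepsilon\le1/4$.

Let $u^i\in W$ maximize the $i$th coordinate. The matrix with $(i,l)$ entry $(u^i_i-u^l_i)/R$ is nonnegative, and its columns sum to one. It therefore fixes a probability vector $\nu$. With $\bar u=\sum_l\nu_lu^l$, this says

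$$u_i^i-\bar u_i=R\nu_i,\qquad1\le i\le m.$$

Draw indices $i_1,\dots,i_T$ independently from $\nu$, and take $U_t=u^{i_t}$. Let $Z^t=Z-(U_t-\bar u)/T$. Then

$$Z_{i_t}=\frac{R\nu_{i_t}}T+Z^t_{i_t}.$$

The vector $Z^t$ is the conditional expectation of $Z$ given the other samples, and it is independent of $i_t$. Consequently

$$\mathbb E\big[\,|Z^t_{i_t}|/\nu_{i_t}\big]\le\mathbb E\|Z^t\|_1\le\alpha.$$

Call $t$ *good* if $Z_{i_t}\ge R\nu_{i_t}/(2T)$. By Markov's inequality, each $t$ fails to be good with probability at most $2T\alpha/R$. Hence more than half fail with probability at most $4T\alpha/R\le\varepsilon\le1/4$. Also, $\|Z\|_1>4\alpha$ has probability at most $1/4$. So with probability at least $1/4$, three things happen together: at least half of the $t$ are good, $\|Z\|_1\le4\alpha$, and $Z\le h$ for some $h$ in the list.

Since $\mathbf 1'Z=0$, such an $h$ satisfies

$$\sum_i\max\{h_i,0\}\le\tfrac12\|Z\|_1+\mathbf 1'(h-Z)\le2\alpha+\beta.\tag{3.4}$$

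Moreover, $i_t$ lies in $I_h=\{i:h_i\ge R\nu_i/(2T)\}$ for every good $t$. For each fixed $h$ with $\sum_i\max\{h_i,0\}\le 2\alpha+\beta$, we have $\nu(I_h)\le\varepsilon$. The probability that at least half of the samples fall in $I_h$ is then at most $2^T\varepsilon^{T/2}$. A union bound gives $1/4\le N(4\varepsilon)^{T/2}$, as required. □

## 4 The Logarithmic Bound

**Proposition 1** *For every test $G$ there are an integer $0\le r\le\log_2k$, a $d\times2r$ matrix $D$ with columns in $\mathcal D$, and a $2r\times d$ matrix $K$ with $\|Kv\|_2\le1$ for all $v\in\mathcal D$, such that*

$$R\big(G(I-DK)\mathcal P\big)\le99072\,\ell.$$

When $r=0$ we read $DK=0$. The proof rests on three lemmas.

### 4.1 Two Facts about Determinants

**Lemma 4** *Let $G$ be a test, let $v_1,\dots,v_r\in\mathcal D$, and let $U=G[v_1,\dots,v_r]$. Writing $U_I$ for the submatrix with rows in $I$,*

$$\sum_{|I|=r}|\det U_I|\le ke^{2r}.$$

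PROOF. Write $v_l=p_l^+-p_l^-$ with $p_l^\pm\in\mathcal P$. For $\lambda\in[0,1]^r$, the point

$$\xi(\lambda)=\frac1r\sum_{l=1}^r(p_l^-+\lambda_lv_l)\tag{4.5}$$

lies in $\mathcal P$. So for some $j$, the set $E=\{\lambda\in[0,1]^r:\xi(\lambda)\in\mathcal P_j\}$ has volume at least $1/k$. On $E$, the slack $\pi(\lambda)=h^j-G\xi(\lambda)$ is a probability vector. Let $\bar\pi$ be its average over $E$.

Suppose that $\det U_I\ne0$. Each $\pi_i$ with $i\in I$ is then a nonconstant affine function, so $\bar\pi_i>0$. Jensen's inequality and the change of variables $\lambda\mapsto(\pi_i(\lambda))_{i\in I}$ give

$$\frac{e^{-r}}k\le\int_E\exp\Big(-\sum_{i\in I}\frac{\pi_i(\lambda)}{\bar\pi_i}\Big)\,d\lambda\le\frac{r^r}{|\det U_I|}\prod_{i\in I}\bar\pi_i.$$

Multiply by $|\det U_I|$ and sum over $I$. The result follows from $\sum_{|I|=r}\prod_{i\in I}\bar\pi_i\le1/r!$ and $r^r/r!\le e^r$. □

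For a matrix $M$ with $r$ rows, let $\mathrm{vol}(M)=\det(MM')^{1/2}$. When this is positive, let $M^+=M'(MM')^{-1}$. If $O$ has $r$ orthonormal columns, then $OO'\preceq I$, and hence

$$|\det(MO)|\le\mathrm{vol}(M).\tag{4.6}$$

The next fact is known from the study of maximum-volume submatrices and volumetric spanners [15],[7]. We include its short proof.

**Lemma 5** *Let $M$ maximize $\mathrm{vol}(M)$ among $r\times2r$ matrices with columns in a set $\mathcal S\subset\mathbb R^r$, and suppose that $\mathrm{vol}(M)>0$. Then $\|M^+z\|_2\le1$ for all $z\in\mathcal S$.*

PROOF. Appending the column $z$ multiplies $\mathrm{vol}(M)^2$ by $1+\|M^+z\|_2^2$. Now delete each of the $2r+1$ columns in turn. By the Cauchy–Binet formula, the squared volumes so obtained add up to $r+1$ times that of the enlarged matrix. Each is at most $\mathrm{vol}(M)^2$. Thus $(r+1)(1+\|M^+z\|_2^2)\le2r+1$. □

### 4.2 The Linear Correction

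We now choose $D$ and $K$. The residual $G(I-DK)v$ need not have bounded $\ell_1$ norm. However, its large part is Euclidean, and so it cancels when we average independent samples.

**Lemma 6** *For every test $G$ there are an integer $0\le r\le\log_2k$, a $d\times2r$ matrix $D$ with columns in $\mathcal D$, a $2r\times d$ matrix $K$, and weights $w\ge0$ with $\sum_iw_i=r$, such that for every $v\in\mathcal D$:*

*(1) $\|Kv\|_2\le1$.*

*(2) $G(I-DK)v=y+\mathrm{diag}(\sqrt w)\,z$ for some $y,z$ with $\|y\|_1\le80$ and $\|z\|_2\le80$.*

PROOF. *Step 1: the choice of $r$.* Let $\Delta_0=1$. For $r\ge1$ let

$$\Delta_r=\max\ \mathrm{vol}(\Phi GD),$$

where $\Phi$ ranges over $r\times m$ matrices whose columns $\varphi_i$ satisfy $\|\varphi_i\|_2\le1$, and $D$ ranges over $d\times2r$ matrices with columns in $\mathcal D$.

By Hadamard's inequality, the $r\times r$ minors of $\Phi$ have absolute value at most one. By Cauchy–Binet and Lemma 4, those of $\Phi GD$ have absolute value at most $ke^{2r}$. Therefore

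$$\Delta_r\le\binom{2r}{r}^{1/2}ke^{2r}\le15^rk.$$

Choose $r\ge0$ to maximize $\Delta_r/30^r$. The maximum is at least one, so

$$r\le\log_2k,\qquad\Delta_r>0,\qquad\Delta_{r+1}\le30\,\Delta_r.\tag{4.7}$$

If $r=0$, then $\|Gv\|_1\le\Delta_1\le30$ for all $v\in\mathcal D$, and we are done. Otherwise let $\Phi,D$ attain $\Delta_r$, and put

$$M=\Phi GD,\qquad K=M^+\Phi G,\qquad V=GDM^+,\qquad O=M'(MM')^{-1/2}.$$

Lemma 5 gives assertion (1). The matrix $O$ has orthonormal columns, and

$$\Phi V=I,\qquad GDK=V\Phi G,\qquad GDO=V(MM')^{1/2}.$$

*Step 2: the weights.* This step is a version of Lewis's variational argument [14]. Let $\Psi$ be any $r\times m$ matrix with columns in the unit ball. By (4.6),

$$\Delta_r\ge|\det(\Psi GDO)|=|\det(\Psi V)|\,\Delta_r.$$

So $\Phi$ maximizes $\det(\Psi V)$ over a convex set. Differentiating along the segment from $\Phi$ to $\Psi$ gives $\mathrm{tr}(\Psi V)\le\mathrm{tr}(\Phi V)$. Let $w_i$ be the Euclidean norm of the $i$th row of $V$. Maximizing over each column of $\Psi$ shows that this row is $w_i\varphi_i'$, and that $\|\varphi_i\|_2=1$ whenever $w_i>0$. The identity $\Phi V=I$ and its trace now read

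$$\sum_iw_i\varphi_i\varphi_i'=I,\qquad\sum_iw_i=r.\tag{4.8}$$

*Step 3: the residual.* Let $g\in\mathbb R^m$ satisfy $\|g\|_\infty\le1$ and $\sum_iw_ig_i^2\le1$. Put $f=g-\Phi'V'g$. Then $V'f=0$ and $g'G(I-DK)=f'G$. Expanding with (4.8) gives

$$\sum_iw_if_i^2=\sum_iw_ig_i^2-\|V'g\|_2^2.$$

Hence $\sum_iw_if_i^2\le1$ and $\|V'g\|_2\le1$. The latter implies $\|f\|_\infty\le2$.

Let $\tilde\Phi$ be the $(r+1)\times m$ matrix with columns

$$\tilde\varphi_i=\begin{pmatrix}(1-f_i^2/4)\,\varphi_i\\ f_i/2\end{pmatrix}.$$

These lie in the unit ball, since $(1-s)^2+s\le1$ for $0\le s\le1$. Given $v\in\mathcal D$, let $\tilde D=[D,v,0]$. Let $\tilde O$ consist of the columns of $O$, each padded with two zeros, followed by $e_{2r+1}$. Because $f'V=0$,

$$\tilde\Phi G\tilde D\tilde O=\begin{pmatrix}(I-S)(MM')^{1/2}&*\\0&f'Gv/2\end{pmatrix},\qquad S=\frac14\sum_iw_if_i^2\varphi_i\varphi_i'.$$

The matrix $S$ is positive semidefinite with trace at most $1/4$, so $\det(I-S)\ge3/4$. By (4.6) and (4.7),

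$$\tfrac38\,|f'Gv|\,\Delta_r\le\Delta_{r+1}\le30\,\Delta_r.$$

Thus $|g'G(I-DK)v|\le80$ for every $g$ as above. Finally, $\max\{\|g\|_\infty,(\sum_iw_ig_i^2)^{1/2}\}$ is the support function of

$$\mathrm{conv}\Big(\{y:\|y\|_1\le1\}\cup\{\mathrm{diag}(\sqrt w)z:\|z\|_2\le1\}\Big).$$

So $G(I-DK)v$ lies in $80$ times this set, which proves (2). □

### 4.3 Completing the Proof

PROOF OF PROPOSITION 1. Take $r,D,K,w$ from Lemma 6. We apply Lemma 3 to $W=G(I-DK)\mathcal P$ with $T=8\ell$. Any finitely supported distribution on $W$ is the image of one on $\mathcal P$. Let $\xi_1,\dots,\xi_T$ be independent samples from the latter, with expectation $\bar\xi$ and sample average $\hat\xi$. Then $\xi_t-\bar\xi\in\mathcal D$ and

$$Z=G(\hat\xi-\bar\xi-D\kappa),\qquad\kappa\triangleq K(\hat\xi-\bar\xi).$$

For condition (1), use Lemma 6 to write $G(I-DK)(\xi_t-\bar\xi)=y_t+\mathrm{diag}(\sqrt w)z_t$, with $(y_t,z_t)$ a fixed function of $\xi_t$. The left side has mean zero, so

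$$Z=\frac1T\sum_t(y_t-\mathbb Ey_t)+\mathrm{diag}(\sqrt w)\,\frac1T\sum_t(z_t-\mathbb Ez_t).$$

By Cauchy–Schwarz, $\|\mathrm{diag}(\sqrt w)z\|_1\le\sqrt r\,\|z\|_2$. Independence then gives

$$\mathbb E\|Z\|_1\le160+80\sqrt{r/T}\le190.$$

For condition (2), write the columns of $D$ as $p_l^+-p_l^-$ with $p_l^\pm\in\mathcal P$. Suppose that $\delta_l\ge|\kappa_l|$ for all $l$, and put $s=1+2\sum_l\delta_l$. The point

$$\hat\xi+\sum_l\big[(\delta_l-\kappa_l)p_l^++(\delta_l+\kappa_l)p_l^-\big]$$

lies in $s\mathcal P$, and hence in $s\mathcal P_j$ for some $j$. Applying $G$ gives

$$Z\le sh^j-G\Big(\bar\xi+\sum_l\delta_l(p_l^++p_l^-)\Big).\tag{4.9}$$

The right side has coordinate sum $s$, and it depends on the samples only through $(j,\delta)$.

If $r=0$, this is already a list of $k$ vectors with $s=1$. Suppose that $r\ge1$. By Lemma 6(1) and independence, $\mathbb E\|\kappa\|_1^2\le2r/T\le1/4$. So $\|\kappa\|_1\le1$ with probability at least $3/4$. On this event take $\delta_l=\lceil r|\kappa_l|\rceil/r$. Then $r\delta$ is a nonnegative integer vector with $2r$ entries and sum at most $3r$. Hence $s\le7$, and there are at most $\binom{5r}{2r}\le2^{5r}\le k^5$ possibilities for $\delta$.

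Lemma 3 thus applies with $\alpha=190$, $\beta=7$ and $N=k^6$. Since $4N\le2^{8\ell}$, we obtain $R(W)\le64\ell\cdot387\cdot4=99072\,\ell$. □

PROOF OF THEOREM 1. The claim is trivial if $\mathcal P$ is a point. Otherwise, by taking coordinates in its affine hull, we may assume that $\mathcal P$ has nonempty interior. The set

$$\mathcal N=\mathrm{conv}\{va':v\in\mathcal D,\ |a'u|\le1\ \ \forall u\in\mathcal D\}$$

is then compact and convex, and it contains $0$. Each product $DK$ from Proposition 1 is a sum of $2r\le2\ell$ generators of $\mathcal N$. Lemma 1 therefore applies with $\mathcal L=I-2\ell\mathcal N$ and $\tau=99072\,\ell$.

The resulting $L$ satisfies $I-L=\sum_l\gamma_l(p_l^+-p_l^-)a_l'$, with $\gamma_l\ge0$, $\sum_l\gamma_l=2\ell$, $p_l^\pm\in\mathcal P$, and $|a_l'v|\le1$ on $\mathcal D$. Let $x_l^\pm$ be a plan whose region contains $p_l^\pm$. Lemma 2 gives the required policy, with $\rho=\tau+4\ell\le10^5\ell$. □

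## 5 Multistage Problems

Now divide the uncertainty and the decisions into stages, $\xi=(\xi^1,\dots,\xi^H)$ and $x=(x^1,\dots,x^H)$, where some blocks may be empty. Write $\xi^{[t]}=(\xi^1,\dots,\xi^t)$, and similarly for other vectors. A policy is **nonanticipative** if $x^t(\xi)$ depends only on $\xi^{[t]}$. A tree of contingency plans with $k$ leaves is a nonanticipative policy with at most $k$ values. The policy of Theorem 1 may look ahead, so we need a different correction.

**Theorem 2** *Let $\mathcal P$ be compact and convex, and let $\mathcal F$ be closed and convex. Suppose that a nonanticipative policy with at most $k$ values serves $\mathcal P$. Then a nonanticipative affine policy serves some $\theta$-copy of $\mathcal P$ with*

$$\theta=\frac1{5300\,\ell^{5/2}}.$$

*Its linear part has rank at most $\log_2k$.*

Thus, at this loss of scale, $\log_2k$ linear measurements can replace $\log_2k$ bits of arbitrary side information.

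Let $x(\cdot)$ be the given policy, and form $\mathcal P_j$ and $\mathcal Q$ from its values. For $0\le t\le H$, let $\mathcal E_t$ be the closed convex hull of

$$\{\xi-\eta:\xi,\eta\in\mathcal P,\ x^{[t]}(\xi)=x^{[t]}(\eta)\}.$$

These sets are compact and symmetric, and $\mathcal D=\mathcal E_0\supseteq\dots\supseteq\mathcal E_H$. They have three further properties.

(a) If $v\in\mathcal D$ and $v^{[t]}=0$, then $v\in\mathcal E_t$. This follows from nonanticipativity.

(b) Each $v\in\mathcal E_t$ equals $p^+-p^-$ for some $(p^\pm,x^\pm)\in\mathcal Q$ with $(x^+-x^-)^{[t]}=0$. Indeed, the vectors of this form make up a compact convex set containing the generators of $\mathcal E_t$.

(c) For every test $G$ and every $v\in\mathcal E_H$, we have $\|Gv\|_1\le2$. This follows from (3.2).

The next lemma carries out, stage by stage, the triangular packing argument that compares Gelfand numbers with entropy numbers [16].

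**Lemma 7** *There are $r\le\log_2k$ linearly independent vectors $a_1,\dots,a_r$, and stages $1\le t_1\le\dots\le t_r\le H$, such that $a_i$ is supported on the first $t_i$ stages and, for $0\le t\le H$,*

$$\mathcal D_t\triangleq\{v\in\mathcal D:a_i'v=0\text{ whenever }t_i\le t\}\subseteq5\ell\,\mathcal E_t.$$

PROOF. For $t=1,\dots,H$ in turn, repeat the following step as long as possible. Select a vector $a$ supported on the first $t$ stages, with $|a'u|\le1$ on $\mathcal E_t$. Together with it, select $v\in\mathcal D$ that is orthogonal to all previously selected $a_i$ and has $a'v>\ell+1$. Record $(a,v,t)$ as the next triple $(a_i,v_i,t_i)$.

Consider the first $s\le\ell+1$ triples. Form the $2^s$ points (4.5) from $v_1,\dots,v_s$, with $\lambda\in\{0,1\}^s$. If two choices of $\lambda$ first differ at index $i$, then $a_i$ separates the two points by $a_i'v_i/s>1$, because $a_i'v_l=0$ for $l>i$. Their difference is not in $\mathcal E_{t_i}$, so the policy takes different values on them. Hence $2^s\le k$. This excludes $s=\ell+1$, so the procedure stops with $r\le\log_2k$. The matrix $(a_i'v_l)$ is triangular with nonzero diagonal, so the $a_i$ are independent.

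The inclusion is trivial for $t=0$. Let $t\ge1$ and $v\in\mathcal D_t$. No selection was possible at the end of stage $t$. Applying the bipolar theorem to the projection of $\mathcal E_t$ on the first $t$ stages, we find $u\in\mathcal E_t$ with $v^{[t]}=(\ell+1)u^{[t]}$. The vector $v-(\ell+1)u$ lies in $(\ell+2)\mathcal D$ and vanishes on these stages. By (a), it lies in $(\ell+2)\mathcal E_t$. Thus $v\in(2\ell+3)\mathcal E_t\subseteq5\ell\,\mathcal E_t$. □

PROOF OF THEOREM 2. Let $\Psi$ have the rows $a_i'$ from Lemma 7. By construction, $\Psi\mathcal D$ spans $\mathbb R^r$. Choose a $d\times2r$ matrix $D$ with columns in $\mathcal D$ to maximize $\mathrm{vol}(\Psi D)$, and put

$$M=\Psi D,\qquad K=M^+\Psi,\qquad L=I-DK.$$

If $r=0$, then $L=I$ and the sums below are empty. By Lemma 5, $\|Kv\|_2\le1$ on $\mathcal D$.

*The static part.* We have $\Psi L=0$ and $DK\mathcal D\subseteq\sqrt{2r}\,\mathcal D$. Therefore

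$$L\mathcal D\subseteq(1+\sqrt{2r})\,\mathcal D_H\subseteq5\ell(1+\sqrt{2r})\,\mathcal E_H.$$

Let $G$ be any test, and apply Lemma 3 to $W=GL\mathcal P$ with $T=6\ell$. By (c), its first condition holds with $\alpha=25\ell^{3/2}$. Its second condition holds with $N=k$ and $\beta=5\ell$, by (4.9) with every $\delta_l=1$. Since $4k\le2^{3\ell}$,

$$R(GL\mathcal P)\le48\ell\,(50\ell^{3/2}+5\ell)\cdot2\le5280\,\ell^{5/2}.$$

Lemma 1, with $\mathcal L=\{L\}$, gives (3.3) with $\tau=5280\,\ell^{5/2}$.

*The response.* Gram–Schmidt orthogonalization of the rows gives $M=JO'$, where $J$ is invertible and lower triangular and $O$ has orthonormal columns. Then $M^+=OJ^{-1}$, and

$$DK=\sum_{i=1}^rg_i\tilde a_i',\qquad g_i=DOe_i,\qquad\tilde a_i'=e_i'J^{-1}\Psi.$$

The vector $\tilde a_i$ is a combination of $a_1,\dots,a_i$, so it is supported on the first $t_i$ stages. It satisfies $|\tilde a_i'v|\le\|Kv\|_2\le1$ on $\mathcal D$.

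Next, $g_i\in\sqrt{2r}\,\mathcal D$, and the first $i-1$ entries of $\Psi g_i=Je_i$ vanish. Hence $g_i\in\sqrt{2r}\,\mathcal D_{t_i-1}$. By Lemma 7, $g_i\in\gamma\mathcal E_{t_i-1}$ with $\gamma=5\ell\sqrt{2r}$. By (b), we can write $g_i=\gamma(p_i^+-p_i^-)$, where $(p_i^\pm,x_i^\pm)\in\mathcal Q$ and $x_i^+-x_i^-$ vanishes before stage $t_i$.

Lemma 2 now applies with $\rho=\tau+2r\gamma\le5300\,\ell^{5/2}$. It gives a policy with linear part

$$X=\gamma\sum_{i=1}^r(x_i^+-x_i^-)\tilde a_i'.$$

The $i$th term reads no data after stage $t_i$, and changes no decision before stage $t_i$. So the policy is nonanticipative, and $X$ has rank at most $r$. □

## 6 An Extended Example

We first show that the logarithm cannot be improved. Consider

$$\begin{array}{ll}\min:&\mathbf 1'x\\ \text{s.t.}:&x\ge\xi,\quad x\ge-\xi,\end{array}\qquad\mathcal P=\{\xi\in\mathbb R^d:\|\xi\|_1\le1\}.\tag{6.10}$$

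It is known that affine policies lose a factor $d$ against full adaptability here; see [13]. Exponentially many plans recover this factor up to a constant.

**Proposition 2** *Let $k\ge2$ and $d=1+\lfloor\log_4k\rfloor$. In (6.10), $k$ plans of cost $2$ suffice for $\mathcal P$. An affine policy of cost at most $2$ can be feasible on a $\theta$-copy only if $\theta<4/\log_2k$. Moreover,*

$$\mathrm{Affine}(\mathcal P)\ge\tfrac14\log_2k\cdot\mathrm{Adapt}_k(\mathcal P).$$

PROOF. Take as plans all vectors whose entries are positive multiples of $1/d$ and sum to $2$. There are $\binom{2d-1}{d-1}\le4^{d-1}\le k$ of them. For $\xi\in\mathcal P$, the vector with entries $(\lfloor d|\xi_i|\rfloor+1)/d$ is feasible and has sum at most $2$. So one of the plans dominates it.

Now let $x(\cdot)$ be affine and feasible on $q+\theta\mathcal P$. For each $i$,

$$x_i(q)=\tfrac12x_i(q+\theta e_i)+\tfrac12x_i(q-\theta e_i)\ge\tfrac12(q_i+\theta)+\tfrac12(\theta-q_i)=\theta.$$

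Its cost is therefore at least $d\theta$. Both remaining assertions follow from $d>\frac12\log_2k$. □

Thus Theorem 1 and Corollary 1 have the optimal order, and the best exponent in Theorem 2 lies between $1$ and $5/2$. The example also explains why the general comparison is stated in terms of shrinkage. If $d\ge3$ and we add the constraint $\mathbf 1'x\le2$, the plans remain feasible but no affine policy is feasible on all of $\mathcal P$.

Next we show that the convexity hypotheses are needed. In each of the following problems $k$ plans suffice, but an affine policy requires $\theta\le1/k$.

*An uncertain matrix.* Let $\mathcal P=[0,k]$ and $x\in\mathbb R^k_+$. Impose $\mathbf 1'x\ge1$, together with $(\xi-j+1)x_j\ge0$ and $(j-\xi)x_j\ge0$ for all $j$. The plan $e_j$ is feasible on $[j-1,j]$. On an interval longer than one, each component of a feasible affine policy vanishes on a subinterval. It then vanishes identically, which violates $\mathbf 1'x\ge1$.

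*An integer variable.* Let $\mathcal P=[0,k]$, and impose $\xi\le x\le\xi+1$ with $x$ integer. The plans $1,\dots,k$ suffice. An integer-valued affine policy on an interval is constant, so that interval has length at most one.

*A nonconvex uncertainty set.* In (6.10), take $d=k$ and replace $\mathcal P$ by $\{\pm e_1,\dots,\pm e_k\}$. The plans $e_1,\dots,e_k$ achieve cost $1$. By the computation in Proposition 2, an affine policy on a translate of $\theta\mathcal P$ has worst-case cost at least $k\theta$.

## 7 Efficient Certificates

Bertsimas and Caramanis [3] seek short certificates that a given number of plans cannot achieve a given improvement. For right hand side uncertainty, Theorem 1 lets one linear program supply such a certificate. Let $\mathcal P$ be a polytope, given by its extreme points or by inequalities. For a target cost $\zeta$, define

$$\theta^*(\zeta)\triangleq\left[\begin{array}{lll}\max:&\theta\\ \text{s.t.}:&A(X\xi+x_0)\ge b(\theta\xi+q),&\forall\xi\in\mathcal P\\&c'(X\xi+x_0)\le\zeta,&\forall\xi\in\mathcal P\\&q\in(1-\theta)\mathcal P,\quad0\le\theta\le1\end{array}\right],\tag{7.11}$$

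where the variables are $\theta,q,X,x_0$.

**Proposition 3** *Problem (7.11) is equivalent to a linear program of polynomial size. If $k\ge2$ plans achieve cost at most $\zeta$ on $\mathcal P$, then $\theta^*(\zeta)>0$ and*

$$\lceil\log_2k\rceil\ge\frac1{10^5\,\theta^*(\zeta)}.$$

*For a multistage problem, restrict $X$ to be block lower triangular. If a nonanticipative policy with at most $k$ values achieves cost at most $\zeta$, then $\theta^*(\zeta)>0$ and $\lceil\log_2k\rceil\ge(5300\,\theta^*(\zeta))^{-2/5}$.*

PROOF. The first two families of constraints are affine in the variables for fixed $\xi$, and affine in $\xi$ for fixed variables. They can be imposed at the extreme points, or dualized over the inequalities describing $\mathcal P$ as in [2]. The condition $q\in(1-\theta)\mathcal P$ has a linear description in either representation. The policies of Theorems 1 and 2 give feasible solutions of (7.11) with the values of $\theta$ stated there. □

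The program involves neither $k$ nor a partition of $\mathcal P$. Its primal solution gives an affine policy that attains the guaranteed ratio without knowledge of the plans. Its dual solution bounds $\theta^*(\zeta)$ from above, and so certifies a lower bound on the number of plans.
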